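# Transport Cost Bounds the Prediction Gap Along Guided Trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifier-free guidance (CFG) steers a flow with the difference between its conditional and unconditional velocities. Petrović et al. (2026) bound the mean square of this difference, the *prediction gap*, by the excess transport cost of the training coupling. Their bound concerns training interpolants, and they leave guided trajectories open. We prove transport-cost bounds along guided trajectories, for arbitrary conditions and every guidance scale $w>1$. For exact global transport with its proximal fields, and any data of finite second moment, the guided gap is at most $\Gamma_0/(2w-1)$. Here $\Gamma_0$ is the excess cost of class-conditional transport, and the bound is attained. For entropic global transport, whose population minimizers are unique, we prove an analogous bound with an exponential tail for a class of data that includes Gaussian smoothings of all bounded distributions. We also show that no such bound holds for the population minimizers of general couplings, and that the guided gap of the independent coupling decays no faster than $w^{-1/2}$ when the class means differ.

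## 1 Introduction

A flow matching model is trained on straight segments joining noise to data, and a coupling decides which segments it sees. Optimal transport (OT) couplings reduce the crossings between segments and hence the regression error (Pooladian et al., 2023; Tong et al., 2024). For conditional models, Petrović et al. (2026) propose Global Transport (GT), which solves one OT problem and ignores the conditions. They find that GT hurts unguided sampling but helps under CFG (Ho and Salimans, 2022).

Their main theoretical result bounds the prediction gap on the training segments by the excess cost of the coupling. As they point out, a guided sampler visits different states. It starts from noise that its condition may rarely have been paired with, and it then follows an extrapolated field. This leaves a question:

> Does transport cost control the prediction gap on the trajectories that CFG follows?

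We show that it does for exact and entropic GT, and that it does not for couplings in general. Our contributions are:

- For exact GT with proximal fields, we prove a sharp guided bound with no regularity assumption on the data. The same argument recovers the bound of Petrović et al. (Proposition 1).
- For entropic GT, we bound the guided gap of the unique population minimizers at every $w>1$, with constants that do not grow with $w$ (Proposition 2 and Corollary 3).
- We show that the leading constant is optimal as $w\to\infty$, and that these bounds fail for other couplings of arbitrarily small excess cost (Proposition 4).
- We separate GT from the independent coupling by a factor of order $\sqrt w$ in the guided gap itself (Proposition 5).

## 2 Background and preliminaries

**Flow Matching.** The data point $X_1\in\mathbb R^d$ has law $p_1$ and finite second moment. Its condition $C$ lies in a standard Borel space, and $p_1^c$ is the law of $X_1$ given $C=c$. A *coupling* $\pi$ extends $(X_1,C)$ by a source point $X_0\sim p_0=\mathcal N(0,I)$. It is *class-agnostic* if $X_0$ and $C$ are independent given $X_1$. With $X_t=(1-t)X_0+tX_1$, the loss of a field $v$ is

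$$\mathcal L_\pi(v)=\int_0^1\mathbb E_\pi\|v_t(X_t,C)-(X_1-X_0)\|^2\,dt .$$

The population minimizers $u_t(x)$ and $u_t(x\mid c)$ are the conditional means of $X_1-X_0$ given $X_t=x$ and given $(X_t,C)=(x,c)$.

**Classifier-free Guidance.** For a pair of fields, put $g(x,t,c)=u_t(x\mid c)-u_t(x)$. The guided trajectory and its *guided gap* are

$$\dot X^w_t=u_t(X^w_t)+w\,g(X^w_t,t,C),\qquad \mathcal E_w=\int_0^1\|g(X_t^w,t,C)\|^2\,dt .$$

**Optimal Transport.** Let $\operatorname{Cost}(\pi)=\mathbb E_\pi\|X_1-X_0\|^2$ and $\Delta(\pi)=\operatorname{Cost}(\pi)-\mathcal W_2^2(p_0,p_1)$. Petrović et al. prove, for the population minimizers,

$$\int_0^1\mathbb E_\pi\|g(X_t,t,C)\|^2\,dt\le\Delta(\pi).\tag{1}$$

For $\varepsilon>0$, let $\mathrm{OT}_\varepsilon(p,q)$ be the minimum of $\operatorname{Cost}(\sigma)+2\varepsilon\,\mathrm{KL}(\sigma\,\|\,p\otimes q)$ over couplings $\sigma$ of $p$ and $q$. Set $\mathrm{OT}_0=\mathcal W_2^2$.

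**Class-conditional Optimal Transport.** The extra cost of transporting each condition separately is

$$\Gamma_\varepsilon=\mathbb E\,\mathrm{OT}_\varepsilon(p_0,p_1^C)-\mathrm{OT}_\varepsilon(p_0,p_1).$$

In particular $\Gamma_0=\Delta(\pi_{\rm cc})$, where $\pi_{\rm cc}$ couples $p_0$ optimally with $p_1^c$ given $C=c$.

## 3 Global Transport Fields

**A change of time.** Put $s=t/(1-t)$, and write a field through its denoiser $m_s$:

$$u_t(x)=\frac{m_s(x/(1-t))-x}{1-t}.$$

Write $m_s^c$ for the conditional denoiser and $G_s=m_s^c-m_s$. The rescaled interpolant is $Z_s=X_0+sX_1$, and the rescaled sampler is $Y_s=X_t^w/(1-t)$. Since $ds=dt/(1-t)^2$,

$$\dot Y_s=(m_s+wG_s)(Y_s),\qquad \mathcal E_w=\int_0^\infty\|G_s(Y_s)\|^2ds,\qquad \mathcal L_\pi(u)=\int_0^\infty\mathbb E\|m_s(Z_s)-X_1\|^2ds.\tag{2}$$

The population denoisers are the conditional means of $X_1$ given $Z_s$ and given $(Z_s,C)$.

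**Exact GT.** By Brenier's theorem (1991), the optimal plan is $X_1=\nabla\varphi(X_0)$ for a finite convex $\varphi$. Under this plan the loss determines each field only on the states it is trained on, so guidance requires an extension. Define

$$\varphi_c(a)=\sup_{y\in\operatorname{supp}p_1^c}\{a\cdot y-\varphi^*(y)\}\le\varphi(a),$$

where $\varphi^*$ is the convex conjugate. For a finite dataset, this is the semi-discrete assignment rule restricted to class $c$. The *proximal fields* have denoisers $m_s=\nabla F_s$ and $m_s^c=\nabla F_s^c$, where

$$F_s(z)=\min_a\Big\{\varphi(a)+\frac{\|z-a\|^2}{2s}\Big\},\qquad F_s^c(z)=\min_a\Big\{\varphi_c(a)+\frac{\|z-a\|^2}{2s}\Big\}.$$

The unconditional one is the field studied by Fukumizu et al. (2026).

**Entropic GT.** Let $\pi_\varepsilon$ be the class-agnostic coupling whose $(X_0,X_1)$ marginal attains $\mathrm{OT}_\varepsilon(p_0,p_1)$. Its interpolants have positive density given any condition, so no extension has to be chosen. We use the continuous versions of its population minimizers.

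**Two initial laws.** Let $p_0^c$ be the law of $X_0$ given $C=c$ under $\pi$. We write $\mathbb E_{\rm mat}$ for the *matched start* $X_0^w\sim p_0^C$. We write $\mathbb E_{\rm std}$ for the *standard start* used in practice, where $X_0^w\sim p_0$ is independent of $C$. For entropic GT, the left side of (1) equals $\mathbb E_{\rm mat}\mathcal E_1$ (Appendix A.3). Thus (1) treats one guidance scale and one initial law.

## 4 Coupling Choice Along Guided Trajectories

### 4.1 Transport cost controls the guided gap

**Proposition 1 (Guided gap of exact GT).** *For any data and any coupling $\pi$:*

*(a) Both proximal fields have loss $\mathcal L_\pi\le\Delta(\pi)$. In particular, they are population minimizers for exact GT.*

*(b) For every $w\ge1$, each of their guided trajectories satisfies $\mathcal E_w\le 2(\varphi-\varphi_C)(X_0^w)/(2w-1)$. Consequently,*

$$\boxed{\ \mathbb E_{\rm mat}\mathcal E_w\le\frac{\Delta(\pi)}{2w-1},\qquad \mathbb E_{\rm std}\mathcal E_w\le\frac{\Gamma_0}{2w-1}.\ }$$

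*The last bound is an equality for every $w\geq 1$ when $p_1=\mathcal N(0,I)$ and $C$ is the first coordinate of $X_1$.*

The proof is in Appendix A.1. Part (a) implies (1), because the left side of (1) is at most the optimal unconditional loss.

For a suboptimal $\pi$, part (b) concerns fields within $L^2$ distance $\sqrt{\Delta(\pi)}$ of the minimizers on the training distribution. Our main result treats the minimizers themselves, under an assumption on the unconditional data law alone.

**Assumption A.** *We have $p_1=e^{-V}$, where $V\in C^2$ has bounded Hessian and $\nabla^2V\preceq\beta I$. For some $\mu>0$ and $\kappa\ge0$,*

$$(\nabla V(y)-\nabla V(y'))\cdot(y-y')\ge\mu\|y-y'\|^2-2\kappa\qquad\text{for all }y,y'.\tag{3}$$

Smooth strongly log-concave laws satisfy this with $\kappa=0$. The assumption also covers $X_1=U+\sigma\xi$, where $\|U\|\le r$ and $\xi$ is an independent standard Gaussian. Indeed $\nabla V(y)=(y-\mathbb E[U\mid X_1=y])/\sigma^2$, so we may take $\beta=\sigma^{-2}$, $\mu=\beta/2$ and $\kappa=r^2/\sigma^2$. This includes the 40-component mixture of Petrović et al. The conditional laws $p_1^c$ may be singular.

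Set

$$N=d+\kappa,\qquad \chi=\begin{cases}\sqrt{\beta/\mu},&\kappa=0,\\ 1+N/(\mu\varepsilon^2),&\kappa>0,\end{cases}\qquad \mathcal B_\varepsilon=\varepsilon N(3+2\log\chi).$$

**Proposition 2 (Guided gap of entropic GT).** *Under Assumption A, for every $\varepsilon>0$ and $w>1$, the guided flow of the population minimizers of $\pi_\varepsilon$ is well posed on $[0,1)$, and*

$$\mathbb E_{\rm mat}\exp\Big(\frac{w-1}{\varepsilon}\,(\mathcal E_w-\mathcal B_\varepsilon)\Big)\le1.\tag{4}$$

*Consequently,*

$$\boxed{\ \mathbb E_{\rm mat}\mathcal E_w\le\mathcal B_\varepsilon,\qquad \mathbb E_{\rm std}\mathcal E_w\le\mathcal B_\varepsilon+\frac{\Gamma_\varepsilon}{2(w-1)}.\ }\tag{5}$$

*Moreover, $\Gamma_\varepsilon\to\Gamma_0$ as $\varepsilon\to0$.*

The difficulty is that $g$ need not be a gradient, and we have no useful Lipschitz bound for the conditional field. The proof in Appendix A.3 follows a combination of the flow's Jacobian and the two training densities. Its derivative splits into a term that dominates $\|g\|^2$ and an error that involves only the unconditional field. The bound can also be written in terms of the excess cost in (1).

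**Corollary 3 (Excess-cost form).** *Under Assumption A, let $0<\varepsilon\le\beta^{-1/2}$ and $K=2(\beta/\mu)^{1/4}(N/d)^{5/4}(3+2\log\chi)$. Then*

$$\sup_{w\ge1}\mathbb E_{\rm mat}\mathcal E_w\le K\Delta(\pi_\varepsilon),\qquad \mathbb E_{\rm std}\mathcal E_w\le K\Delta(\pi_\varepsilon)+\frac{\Gamma_\varepsilon}{2(w-1)}\quad(w>1).$$

Thus (1) extends to all guidance scales at the price of the factor $K$. For $\kappa=0$, this factor depends only on $\beta/\mu$, and not on $d$, $\varepsilon$, $w$ or the conditions.

### 4.2 Sharpness and the role of the coupling

**Proposition 4 (Lower bounds).** *Let $C$ be the first coordinate of $X_1$, and use the population minimizers. The following hold for every $w\ge1$.*

*(i) If $p_1=\mathcal N(0,I)$, entropic GT satisfies $\liminf_{\varepsilon\to0}\mathbb E_{\rm std}\mathcal E_w\ge\Gamma_0/(2w-1)$, where $\Gamma_0=2$.*

*(ii) If $p_1=\mathcal N(0,I_2)$, then for each $R\ge1$ there are class-agnostic couplings $\pi^\delta$ with $\Delta(\pi^\delta)\to0$ and $\liminf_{\delta\to0}\mathbb E_{\rm std}\mathcal E_w\ge2R/(2w-1)$.*

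*(iii) There are a Gaussian $p_1$ on $\mathbb R^2$, constants $c_1,s_1>0$ and class-agnostic couplings $\pi^\delta$, all independent of $w$, such that $\Delta(\pi^\delta)\to0$ and*

$$\liminf_{\delta\to0}\frac{\mathbb E_{\rm mat}\mathcal E_w}{\Delta(\pi^\delta)}\ge c_1\frac{e^{s_1w}-1}{w}.$$

By (i), the term $\Gamma_\varepsilon/(2(w-1))$ in (5) is necessary, and its coefficient is optimal up to the factor $(2w-1)/(2w-2)$. By (ii), small excess cost alone gives no control from the standard start. By (iii), even from the matched start, an extension of (1) to all couplings must lose a factor exponential in $w$. Some restriction on the coupling is therefore unavoidable in Proposition 2.

### 4.3 A hierarchy of guided gaps

Petrović et al. order couplings by their upper bounds in (1). Under strong guidance, we can compare the gaps themselves.

**Proposition 5 (Separation from independent pairing).** *Suppose Assumption A holds and $\mathbb E[X_1\mid C]$ is not almost surely constant. The independent coupling satisfies*

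$$\liminf_{w\to\infty}\sqrt w\;\mathbb E_{\rm std}\mathcal E_w>0,$$

*whereas entropic GT with $0<\varepsilon\le w^{-2}$ satisfies*

$$\limsup_{w\to\infty}w\;\mathbb E_{\rm std}\mathcal E_w\le\Gamma_0/2 .$$

Without guidance, the order can be the opposite. Take $C=X_1\sim\mathcal N(0,1)$, where class-conditional OT coincides with independent pairing. At $w=1$, their common gap is $\int_0^\infty(1+s^2)^{-1}ds\approx1.57$. By Proposition 4(i), entropic GT has gap at least $2-o(1)$ as $\varepsilon\to0$. So the guided gap shows a reversal like the one Petrović et al. observe in sample quality.

## 5 Related Work

**Optimal Transport for Flow Matching.** The closest result is (1), whose proof bounds the unconditional loss by the excess cost; see also Boïté et al. (2026). The unconditional half of Proposition 1(a) is essentially the relation between flow matching and the OT dual found by Kornilov et al. (2024). The proximal form of the OT field is due to Fukumizu et al. (2026). Our Hessian bounds use the covariance argument of Chewi and Pooladian (2023).

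**Guided Trajectories.** For independent couplings, Cai et al. (2026) prove that the prediction gap decays once a trajectory is near an isolated conditional cluster. Jiang and Ma (2026) compute the density of the guided diffusion ODE along its characteristics, and Skreta et al. (2025) derive related weights. We share the idea of following densities along characteristics. Their formulas use that $g$ is a multiple of a score difference, which fails in general for transport couplings. Li and Jiao (2025) track the classifier probability under guided diffusion, and $F_s-F_s^c$ plays a similar role in Proposition 1. Clémente et al. (2026) bound guided errors through a density ratio between the guided and training couplings, whereas our bounds involve only quantities fixed before sampling.

## 6 Conclusion

For exact and entropic GT, transport cost controls the prediction gap on the states that CFG visits. The cost of starting from the wrong conditional source decays like $1/w$, and the remaining term is bounded uniformly in $w$.

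**Limitations and future work.** We study population fields and continuous-time samplers, and we make no claim about sample quality. Proposition 1 concerns one natural choice among non-unique minimizers. Proposition 2 needs Assumption A and carries a logarithmic factor when $\kappa>0$. The exact minimizers of minibatch OT remain open, and Proposition 4 shows that their analysis must use more than a small excess cost.

## References

- S. Boïté, J. Delon, K. Nadjahi (2026). Expected batch optimal transport plans and consequences for flow matching. arXiv:2605.12174.
- Y. Brenier (1991). Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.*
- J.-F. Cai, Z. Su, C. Wang (2026). Particle dynamics of flow matching and classifier-free guidance from a stagewise geometry perspective. arXiv:2609.06947.
- S. Chewi, A.-A. Pooladian (2023). An entropic generalization of Caffarelli's contraction theorem via covariance inequalities. *C. R. Math.*
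- M. Clémente, L. M. Brunswic, R. H. Yang, A. Rasouli (2026). Coupled guidance for flow matching. arXiv:2610.40109.
- K. Fukumizu, W. Huang, H. Bao, S. Xu, N. Chandramoorthy (2026). Flow matching from viewpoint of proximal operators. arXiv:2602.12683.
- J. Ho, T. Salimans (2022). Classifier-free diffusion guidance. arXiv:2207.12598.
- E. Jiang, Z. Ma (2026). Analytic distribution of classifier-free guidance for schedule design. arXiv:2607.19725.
- N. Kornilov, P. Mokrov, A. Gasnikov, A. Korotin (2024). Optimal flow matching: learning straight trajectories in just one step. *NeurIPS*.
- G. Li, Y. Jiao (2025). Provable efficiency of guidance in diffusion models for general data distribution. *ICML*.
- M. Nutz (2022). *Introduction to Entropic Optimal Transport*. Lecture notes, Columbia University.
- K. Petrović et al. (2026). Global transport couplings for classifier-free guided flows. arXiv:2610.07555.
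- A.-A. Pooladian et al. (2023). Multisample flow matching: straightening flows with minibatch couplings. *ICML*.
- M. Skreta et al. (2025). Feynman–Kac correctors in diffusion: annealing, guidance, and product of experts. *ICML*.
- A. Tong et al. (2024). Improving and generalizing flow-based generative models with minibatch optimal transport. *TMLR*.

## A Proofs and Derivations

Statements about a fixed condition hold for almost every $c$.

### A.1 Proof of Proposition 1: exact GT

Let $D(a,y)=\varphi(a)+\varphi^*(y)-a\cdot y\ge0$. It vanishes on the optimal plan, so $\Delta(\pi)=2\mathbb E_\pi D(X_0,X_1)$ for every coupling.

We use the standard properties of the Moreau envelope $F_s$ of a finite convex function $f$. It is jointly continuous for $s\ge0$, with $F_0=f$. For $s>0$ it is $C^1$ and satisfies $\partial_sF_s=-\frac12\|\nabla F_s\|^2$. Its gradient is $1/s$-Lipschitz, and its norm at $z$ is at most that of any element of $\partial f(z)$.

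These properties apply to both $\varphi$ and $\varphi_c$. The guided ODE therefore has a local solution from every point, by Carathéodory's theorem, and each such solution extends to all $s$.

**Part (a).** Fix $x_0$, and fix $x_1\in\operatorname{supp}p_1^c$ with $\varphi^*(x_1)<\infty$. Put $Z_s=x_0+sx_1$ and

$$H(s)=F_s^c(Z_s)-x_1\cdot Z_s+\varphi^*(x_1)+\tfrac s2\|x_1\|^2 .$$

The inequality $\varphi_c(a)\ge a\cdot x_1-\varphi^*(x_1)$ gives $H\ge0$. Also $H(0)\le D(x_0,x_1)$ and $H'(s)=-\frac12\|m_s^c(Z_s)-x_1\|^2$. Hence

$$\int_0^\infty\|m_s^c(Z_s)-x_1\|^2ds\le2D(x_0,x_1).$$

Take expectations and use (2). The same argument applies to $F_s$.

**Part (b).** Let $h(s)=(F_s-F_s^c)(Y_s)$, which is nonnegative because $\varphi_c\le\varphi$. For $s>0$,

$$h'=-G\cdot(m+wG)-\tfrac12\|m\|^2+\tfrac12\|m+G\|^2=-(w-\tfrac12)\|G\|^2 .$$

Integrating gives the pathwise bound. Under any coupling, $(\varphi-\varphi_C)(X_0)\le D(X_0,X_1)$ almost surely, which gives the matched bound. The proximal fields do not depend on $\pi$, and the matched start of $\pi_{\rm cc}$ is the standard start. This gives the standard bound.

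**Equality.** In the Gaussian example, $m_s(z)=z/(1+s)$ and $G_s(z)=(c-z_1/(1+s))e_1$. Along the guided flow,

$$\|G_s(Y_s)\|=|C-e_1\cdot Y_0|\,(1+s)^{-w}.$$

Thus $\mathbb E_{\rm std}\mathcal E_w=2/(2w-1)$, while $\Gamma_0=1+\mathbb EC^2=2$. ∎

### A.2 Estimates for the entropic coupling

Assumption A is in force in A.2–A.4. Letting $\|y-y'\|\to\infty$ in (3) shows that $\mu\le\beta$.

For vector-valued functions of a random point $y$, with $y'$ an independent copy, write

$$\operatorname{cov}(f,h)=\mathbb E[f\cdot h]-\mathbb Ef\cdot\mathbb Eh=\tfrac12\mathbb E\big[(f(y)-f(y'))\cdot(h(y)-h(y'))\big].\tag{6}$$

We reserve $\operatorname{Cov}$ for covariance matrices.

**Lemma 6.** *Let $e^{-W}$ be a probability density, where $W\in C^2$ has bounded Hessian and satisfies (3). Under this law, for some $y_0$,*

$$\operatorname{cov}(y,\nabla W)=d,\qquad \operatorname{cov}(y,y)\le N/\mu,\qquad \mathbb E\,e^{\mu\|y-y_0\|^2/4}\le2^{d/2+\kappa}.$$

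*Proof.* Integrating (3) along rays shows that $W$ grows quadratically. Integration by parts gives the first claim. By (3) and (6), $d\ge\mu\operatorname{cov}(y,y)-\kappa$, which is the second.

Let $y_0$ minimize $W$. Then $\frac{d}{dr}W(y_0+rv)\ge\mu r\|v\|^2-2\kappa/r$. Integrating over $r\in[2^{-1/2},1]$ gives

$$W(y_0+v)-\mu\|v\|^2/4\ge W(y_0+v/\sqrt2)-\kappa\log2 .$$

Negate, exponentiate and integrate in $v$. ∎

A coupling attains $\mathrm{OT}_\varepsilon(p_0,p_1)$ if and only if its density with respect to $p_0\otimes p_1$ has the form

$$e^{-D_\varepsilon(a,y)/\varepsilon},\qquad D_\varepsilon(a,y)=\phi(a)+\psi(y)-a\cdot y,$$

with $\phi\in L^1(p_0)$ and $\psi\in L^1(p_1)$. Exactly one such coupling exists (Nutz, 2022, Theorem 4.2).

The marginal constraints express $\phi$ and $\psi$ as rescaled log-Laplace transforms. These are finite almost everywhere and convex, so they are finite and smooth everywhere. Put $\Phi=\phi-\varepsilon\log p_0$. The density of $X_0$ given $X_1=y$ is

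$$k(a\mid y)=\exp\big((a\cdot y-\Phi(a)-\psi(y))/\varepsilon\big).$$

Differentiation gives $\nabla\phi(a)=\mathbb E[X_1\mid X_0=a]$ and

$$\nabla^2\Phi(a)=\varepsilon I+\varepsilon^{-1}\operatorname{Cov}(X_1\mid X_0=a),\qquad \nabla^2\psi(y)=\varepsilon^{-1}\operatorname{Cov}(X_0\mid X_1=y).$$

**Lemma 7.** *There are constants $\alpha\ge\beta^{-1/2}$ and $L\ge\mu^{-1/2}$, with $L/\alpha\le\chi$, such that*

$$\alpha I\preceq\nabla^2\Phi\preceq LI,\qquad L^{-1}I\preceq\nabla^2\psi\preceq\alpha^{-1}I .$$

*Proof.* Following Chewi and Pooladian (2023), we use two inequalities for a density $e^{-W}$ and a constant $b>0$:

- Brascamp–Lieb: if $\nabla^2W\succeq bI$, then $\operatorname{Cov}\preceq I/b$.
- Cramér–Rao: if $W$ has bounded Hessian and quadratic growth, and $\nabla^2W\preceq bI$, then $\operatorname{Cov}\succeq I/b$.

Let $\alpha\ge\varepsilon$ and $L_*$ be the infimum and supremum of the eigenvalues of $\nabla^2\Phi$. Brascamp–Lieb applied to $k(\cdot\mid y)$ gives $\nabla^2\psi\preceq I/\alpha$.

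The law of $X_1$ given $X_0=a$ has potential $V(y)+(\psi(y)-a\cdot y)/\varepsilon$, up to a constant. Lemma 6 applies to it and gives $L_*\le\varepsilon+N/(\mu\varepsilon)$. Cramér–Rao applied to $k(\cdot\mid y)$ then gives $\nabla^2\psi\succeq I/L_*$.

Cramér–Rao applied to $X_1$ given $X_0$ gives $\alpha\ge\varepsilon+(\varepsilon\beta+1/\alpha)^{-1}$. Equivalently, $\alpha\ge\zeta(\beta)$, where $\zeta(b)=\varepsilon/2+\sqrt{\varepsilon^2/4+1/b}$.

If $\kappa>0$, take $L=\varepsilon+N/(\mu\varepsilon)\ge2\sqrt{N/\mu}$, and use $\alpha\ge\varepsilon$.

If $\kappa=0$, Brascamp–Lieb applied to $X_1$ given $X_0$ gives $L_*\le\varepsilon+(\varepsilon\mu+1/L_*)^{-1}$, that is, $L_*\le\zeta(\mu)$. Take $L=\zeta(\mu)\le\sqrt{\beta/\mu}\,\zeta(\beta)$. ∎

The density of $Z_s$ is $\rho_s(z)=\int k(z-sy\mid y)\,p_1(dy)$. Write $\langle\cdot\rangle$ for expectation under the posterior $k(z-sy\mid y)\,p_1(dy)/\rho_s(z)$. Define $\rho_s^c$ and $\langle\cdot\rangle_c$ in the same way from $p_1^c$. Because $\pi_\varepsilon$ is class-agnostic,

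$$m=\langle y\rangle,\qquad m^c=\langle y\rangle_c,\qquad \mathbb E\rho_s^C=\rho_s,\qquad \rho_0=p_0,\qquad\rho_0^c=p_0^c .$$

For fixed $(s,z)$, put $M(y)=y-\nabla\Phi(z-sy)$. By Lemma 7,

$$(1+\alpha s)I\preceq\nabla M\preceq(1+Ls)I.\tag{7}$$

Let $Q$ and $Q^c$ denote $\operatorname{cov}(y,M)$ under the two posteriors. The next bound holds at every state, including states that are rare in training.

**Lemma 8.** *For all $(s,z)$, we have $Q\le\varepsilon NL/(1+Ls)$.*

*Proof.* Up to a constant, the unconditional posterior has potential $W$ given by

$$\varepsilon W(y)=\Phi(z-sy)-(z-sy)\cdot y+\psi(y)+\varepsilon V(y).\tag{8}$$

Thus $W-V$ is convex with bounded Hessian, and Lemma 6 applies. We have

$$\varepsilon\nabla W=sM+(sy+\nabla\psi-z)+\varepsilon\nabla V .$$

Take the covariance with $y$, and put $v=\operatorname{cov}(y,y)$. Lemma 7, (3) and (6) give

$$\varepsilon d\ge sQ+(s+1/L)v-\varepsilon\kappa .$$

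By (7), $Q\le(1+Ls)v$, so $(s+1/L)v\ge Q/L$. Hence $(s+1/L)Q\le\varepsilon N$. ∎

### A.3 Proof of Proposition 2: entropic GT

**Step 1: the flow is well posed.** Since $\nabla^2\Phi\preceq LI$ and $k(\cdot\mid y)$ integrates to one, $k\le(L/(2\pi\varepsilon))^{d/2}$. Let $y_0$ be the point given by Lemma 6 for $p_1$. Then $\int e^{\mu\|y-y_0\|^2/4}p_1^c(dy)<\infty$ for almost every $c$. Also

$$\varepsilon\nabla_z\log k(z-sy\mid y)=M(y),\qquad \varepsilon\,\partial_s\log k(z-sy\mid y)=-y\cdot M(y).\tag{9}$$

By dominated convergence, $\rho^c$ and $m^c$ are $C^1$ in $(s,z)$.

Fix $S<\infty$. Restricting the integral to a ball of positive $p_1^c$-mass shows that $-\log\rho_s^c(z)\le O(1+\|z\|^2)$ for $s\le S$. Jensen's inequality gives

$$e^{\mu\|m_s^c(z)-y_0\|^2/4}\le\frac{\sup k}{\rho_s^c(z)}\int e^{\mu\|y-y_0\|^2/4}\,p_1^c(dy).$$

So $m^c$ has at most linear growth, and the same holds for $m$. The guided flow $Y_0\mapsto Y_s$ is therefore a $C^1$ diffeomorphism for every finite $s$. Let $J_s>0$ be its Jacobian determinant.

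**Step 2: an identity along guided trajectories.** From (9),

$$\varepsilon\nabla\log\rho=\langle M\rangle,\qquad \varepsilon\,\partial_s\log\rho=-Q-m\cdot\langle M\rangle,\qquad \varepsilon\nabla\!\cdot m=Q,$$

and the same holds with the index $c$. Using $\dot Y=m+wG=m^c+(w-1)G$ and Liouville's formula,

$$\begin{aligned}
\varepsilon\tfrac{d}{ds}\log\rho_s(Y_s)&=-Q+w\,G\cdot\langle M\rangle,\\
\varepsilon\tfrac{d}{ds}\log\rho_s^c(Y_s)&=-Q^c+(w-1)\,G\cdot\langle M\rangle_c,\\
\varepsilon\tfrac{d}{ds}\log J_s&=wQ^c-(w-1)Q.
\end{aligned}$$

Put $\theta=1-1/w$ and

$$\Theta_s=\log J_s+\log\rho_s^c(Y_s)-\theta\log\rho_s(Y_s).$$

Draw $y$ from the conditional posterior and, independently, $y'$ from the unconditional one. Define

$$\mathcal M=\mathbb E\big[(y-y')\cdot(M(y)-M(y'))\big]=Q^c+Q+G\cdot(\langle M\rangle_c-\langle M\rangle).$$

Combining the three derivatives gives

$$\boxed{\ \varepsilon\,\dot\Theta_s=(w-1)\big[\mathcal M-(2-1/w)\,Q\big].\ }\tag{10}$$

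At $w=1$ this says $J_s\rho_s^c(Y_s)=p_0^c(Y_0)$. The matched sampler then has density $\rho_s^c$, so $\mathbb E_{\rm mat}\mathcal E_1$ is the left side of (1).

Now let $w>1$. By (7) and Jensen's inequality, $\mathcal M\ge(1+\alpha s)\|G\|^2$. Put

$$I_S=\int_0^S(1+\alpha s)\|G_s(Y_s)\|^2ds,\qquad \ell=1+LS .$$

Integrating (10) and applying Lemma 8 yields

$$\frac{w-1}{\varepsilon}I_S\le\Theta_S-\Theta_0+(w-1)(2-1/w)N\log\ell.\tag{11}$$

**Step 3: the boundary term.** Use $p_0\le(2\pi)^{-d/2}$, change variables from $Y_0$ to $Y_S$, and average over $C$:

$$\mathbb E_{\rm mat}e^{\Theta_S-\Theta_0}\le(2\pi)^{-d\theta/2}\,\mathbb E\int\rho_S^C\,\rho_S^{-\theta}\,dz=(2\pi)^{-d\theta/2}\int\rho_S^{1/w}\,dz .$$

The right side no longer involves the conditions.

Let $f(z)=\|z-Sy_0\|^2/(4\ell^2)$. The vector $(Z_S-Sy_0)/\ell$ is a convex combination of $X_0$ and $(X_1-y_0)/L$, and $L^{-2}\le\mu$. Convexity, Lemma 6 and $\mathbb Ee^{\|X_0\|^2/4}=2^{d/2}$ give $\int\rho_Se^f\le2^{d/2+\kappa}$. By the Hölder and Jensen inequalities,

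$$\int\rho_S^{1/w}\le\Big(\int\rho_Se^{\theta f}\Big)^{1/w}\Big(\int e^{-f/w}\Big)^{\theta}\le\Big[2^{(d/2+\kappa)/w}(4\pi w\ell^2)^{d/2}\Big]^{\theta}.$$

Since $\theta=(w-1)/w$ and $\log(2w)/(2w)\le1/e$,

$$\frac{\log\mathbb E_{\rm mat}e^{\Theta_S-\Theta_0}}{w-1}\le\frac{(d/2+\kappa)\log2}{w^2}+\frac{d\log(2w)}{2w}+\frac dw\log\ell\le N+\frac Nw\log\ell .$$

Together with (11), this gives, for every $S$,

$$\mathbb E_{\rm mat}\exp\Big(\frac{w-1}{\varepsilon}\Big[I_S-\varepsilon N\big(1+2\log(1+LS)\big)\Big]\Big)\le1.\tag{12}$$

**Step 4: averaging over the horizon.** Consider the probability measure $\nu(dS)=\alpha(1+\alpha S)^{-2}dS$ on $(0,\infty)$. Tonelli's theorem gives $\int I_S\,\nu(dS)=\mathcal E_w$. Since $1+LS\le\chi(1+\alpha S)$,

$$\int\log(1+LS)\,\nu(dS)\le1+\log\chi .$$

Integrating (12) against $\nu$ and applying Jensen's inequality proves (4). A second application of Jensen's inequality gives $\mathbb E_{\rm mat}\mathcal E_w\le\mathcal B_\varepsilon$.

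**Step 5: the standard start.** The entropy inequality states that $\mathbb E_{P'}f\le\mathrm{KL}(P'\|P)+\log\mathbb E_Pe^f$. Applied to the two laws of $(Y_0,C)$, it turns (4) into

$$\mathbb E_{\rm std}\mathcal E_w\le\mathcal B_\varepsilon+\frac{\varepsilon}{w-1}\,\mathbb E\,\mathrm{KL}(p_0\|p_0^C).$$

It remains to bound the relative entropy. We have $p_0^c(a)/p_0(a)=\int e^{-D_\varepsilon(a,y)/\varepsilon}p_1^c(dy)$. Let $\sigma$ be any coupling of $p_0$ and $p_1^c$. Apply the entropy inequality to $\sigma(\cdot\mid a)$ and $p_1^c$ with $f=-D_\varepsilon(a,\cdot)/\varepsilon$, then integrate in $a$:

$$2\varepsilon\,\mathrm{KL}(p_0\|p_0^c)\le2\int D_\varepsilon\,d\sigma+2\varepsilon\,\mathrm{KL}(\sigma\|p_0\otimes p_1^c).$$

The minimum of the right side over $\sigma$ is

$$\mathrm{OT}_\varepsilon(p_0,p_1^c)+\int(2\phi-\|a\|^2)\,dp_0+\int(2\psi-\|y\|^2)\,dp_1^c .$$

After averaging over $C$, the last two terms sum to

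$$2\mathbb E_{\pi_\varepsilon}D_\varepsilon-\operatorname{Cost}(\pi_\varepsilon)=-\mathrm{OT}_\varepsilon(p_0,p_1).$$

Hence $2\varepsilon\,\mathbb E\,\mathrm{KL}(p_0\|p_0^C)\le\Gamma_\varepsilon$, which proves (5).

**Step 6: the limit of $\Gamma_\varepsilon$.** Fix $\varrho\in(0,1)$. In an optimal coupling of $p_0$ and a law $q$, replace $X_0$ by $\varrho X_0+\sqrt{1-\varrho^2}\,\xi$, where $\xi$ is an independent standard Gaussian. By data processing, the mutual information becomes at most $-\frac d2\log(1-\varrho^2)$. Therefore

$$0\le\mathrm{OT}_\varepsilon(p_0,q)-\mathcal W_2^2(p_0,q)\le(1-\varrho)\Big(d+\int\|y\|^2dq\Big)-\varepsilon d\log(1-\varrho^2).$$

Apply this to $p_1$ and to $p_1^C$, and average over $C$. Let $\varepsilon\to0$ and then $\varrho\to1$. ∎

### A.4 Proof of Corollary 3: excess-cost form

We bound $\Delta(\pi_\varepsilon)$ from below. Take $W$ from (8) at $z=Z_s$, and evaluate its derivatives at $y=X_1$. Integration by parts under the posterior gives

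$$\mathbb E[(X_1-m_s(Z_s))\cdot\nabla W]=d,\qquad \mathbb E\|\nabla W\|^2=\mathbb E\operatorname{tr}\nabla^2W .$$

By Cauchy–Schwarz, $\mathbb E\|X_1-m_s(Z_s)\|^2\ge d^2/\mathbb E\operatorname{tr}\nabla^2W$.

Put $\tau=\sqrt{N/(\mu d)}$, so that $\varepsilon\le\beta^{-1/2}\le\tau$. Gaussian integration by parts and Lemma 6 give

$$\mathbb E\operatorname{tr}\nabla^2\Phi(X_0)=\varepsilon d+\mathbb E[X_0\cdot X_1]\le2d\tau .$$

Now $\varepsilon\nabla^2W=s^2\nabla^2\Phi(X_0)+2sI+\nabla^2\psi+\varepsilon\nabla^2V$. By Lemma 7,

$$\varepsilon\,\mathbb E\operatorname{tr}\nabla^2W\le2d\,(\tau s^2+s+\sqrt\beta)\le2d\,(\sqrt\tau\,s+\beta^{1/4})^2 .$$

The optimal unconditional loss is at most $\Delta(\pi_\varepsilon)$ by Proposition 1(a). Hence

$$\Delta(\pi_\varepsilon)\ge\int_0^\infty\frac{\varepsilon d}{2(\sqrt\tau\,s+\beta^{1/4})^2}\,ds=\frac{\varepsilon d}{2}\Big(\frac{\mu d}{\beta N}\Big)^{1/4}.$$

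This is equivalent to $\mathcal B_\varepsilon\le K\Delta(\pi_\varepsilon)$, so (5) gives the claims for $w>1$. The case $w=1$ follows from (1), since $K\ge1$. ∎

### A.5 Proof of Proposition 4: lower bounds

Let $A$ and $B$ be positive definite, and let $p_1=\mathcal N(0,A^2)$. For small $\delta>0$, put $\Lambda=2B-\delta B^2$ and define $\pi^\delta$ by

$$X_0=(I-\delta B)A^{-1}X_1+(\delta\Lambda)^{1/2}\xi ,$$

where $\xi$ is an independent standard Gaussian. Then $X_0\sim p_0$ and $\Delta(\pi^\delta)=2\delta\operatorname{tr}(AB)$.

Put $H_s=(I-\delta B)A^{-1}+sI$. Given $Z_s=z$, the point $X_1$ is Gaussian with mean $T_sz$ and covariance $\delta P_s$, where

$$P_s=(\delta A^{-2}+H_s^\top\Lambda^{-1}H_s)^{-1},\qquad T_s=P_sH_s^\top\Lambda^{-1}.$$

Both matrices are smooth in $(\delta,s)$ up to $\delta=0$. At $\delta=0$ they equal $T_s=(A^{-1}+sI)^{-1}$ and $P_s=2T_sBT_s$.

Conditioning further on the first coordinate gives $G_s(Y_s)=r_sb_s$, with

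$$r_s=C-e_1^\top T_sY_s,\qquad b_s=P_se_1/(P_s)_{11}.$$

Put $\lambda_s=e_1^\top T_sb_s$. The guided ODE gives

$$\dot r_s=-w\lambda_sr_s-e_1^\top(\dot T_s+T_s^2)Y_s .$$

Fix $w$ and a bounded time interval. There $\dot T_s+T_s^2=O(\delta)$, and $Y_s$ is bounded in $L^2$ uniformly in $\delta$. Hence

$$r_s=r_0\,e^{-w\int_0^s\lambda}+O_{L^2}(\delta).$$

From the matched start, $\mathbb Er_0^2=\delta(P_0)_{11}$. From the standard start, $\mathbb Er_0^2\to2(A^2)_{11}$. In both cases the error is negligible relative to $r_0$. Letting the interval grow gives

$$\liminf_{\delta\to0}\frac{\mathbb E\mathcal E_w}{\mathbb Er_0^2}\ge\int_0^\infty\|b_s\|^2e^{-2w\int_0^s\lambda}\,ds,\tag{13}$$

where $b_s$ and $\lambda_s$ are now evaluated at $\delta=0$.

**Parts (i) and (ii).** Take $A=I$ and $B=bb^\top+I-e_1e_1^\top$, where $b\cdot e_1=1$. Then $b_s=b$ and $\lambda_s=1/(1+s)$. So (13) gives

$$\liminf_{\delta\to0}\mathbb E_{\rm std}\mathcal E_w\ge\frac{2\|b\|^2}{2w-1}.$$

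Choosing $\|b\|^2=R$ proves (ii). For $b=e_1$ we have $B=I$, and the density of $\pi^\delta$ has the entropic form in A.2 with $\varepsilon=\delta(2-\delta)/(1-\delta)$. This proves (i).

**Part (iii).** Choose $A$ and $B$ so that

$$A=\begin{pmatrix}1&1\\1&2\end{pmatrix},\qquad ABA=\begin{pmatrix}1&-2\\-2&5\end{pmatrix}.$$

Then $b_0=(1,-2)^\top$ and $\lambda_0=-1$. By continuity, $\lambda_s\le-1/2$ on some interval $[0,s_1]$. Also $\|b_s\|\ge1$, and $\mathbb E_{\rm mat}r_0^2/\Delta(\pi^\delta)\to1/\operatorname{tr}(AB)$. So (13) gives the claim with $c_1=1/\operatorname{tr}(AB)$. ∎

### A.6 Proof of Proposition 5: hierarchy of guided gaps

The bound for GT follows from (5), because $w\mathcal B_\varepsilon\to0$ and $\Gamma_\varepsilon\to\Gamma_0$.

For the independent coupling, the argument of Step 1 in A.3 applies with $k(a\mid y)=p_0(a)$, so the guided flow is well posed. The conditional posterior is proportional to $e^{sz\cdot y-s^2\|y\|^2/2}p_1^c(dy)$. Thus $m^c$ and $m$ are continuous functions of $(s,sz)$. At $(0,0)$ they equal $\mathbb E[X_1\mid C=c]$ and $\mathbb EX_1$.

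Fix $c$ with $\gamma=\|\mathbb E[X_1\mid C=c]-\mathbb EX_1\|>0$. There are $\eta,R>0$ such that

$$\|m\|,\|m^c\|\le R\quad\text{and}\quad\|G\|\ge\gamma/2\qquad\text{whenever }s\le\eta\text{ and }s\|z\|\le\eta .$$

Until the trajectory leaves this region, $\|\dot Y_s\|\le2wR$, and so $s\|Y_s\|\le s\|Y_0\|+2wRs^2$. For fixed $Y_0$ and all large $w$, it therefore stays in the region up to time $\sqrt{\eta/(4wR)}$. Hence

$$\liminf_{w\to\infty}\sqrt w\,\mathcal E_w\ge\frac{\gamma^2}{8}\sqrt{\eta/R}>0 .$$

Conditions with $\gamma>0$ have positive probability, so Fatou's lemma completes the proof. ∎
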